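# On the Inapproximability of Polynomial Programming in Constant Degree and of Norm Maximization in Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of $\|x\|_p^p$ over a polytope in $\mathbb R^n$ given by linear inequalities. Brieden and Gritzmann excluded polynomial-time $n^{1-\epsilon}$-approximations for exponents $p$ of size about $\log n$ or more, unless $\mathbb{NP}=\mathbb{ZPP}$. We show that a constant exponent suffices. Under the same hypothesis, there is an absolute constant $C$ such that no fixed integer $p>C$ admits a polynomial-time $n^{1-C/p}$-approximation. This holds for polytopes in the unit cube, where the ratio $n^{1-1/p}$ is attainable. It also holds for polynomial programming of degree $p$ with a convex objective and a guaranteed 0-1-maximizer.

For polynomially bounded $p\ge\delta\log n$ we determine the order of the best ratio, under a hypothesis from parameterized complexity. The ratio $n/(K\log n)$ is attainable for every constant $K$. A ratio $o(n/\log n)$ would allow stable sets of every fixed size $k$ to be detected in randomized polynomial time with an exponent independent of $k$.

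## 1 Introduction and main results

For an $\mathcal H$-presented rational polytope $P=\{x\in\mathbb R^n:Ax\le b\}$ put $\mathrm{val}_p(P)=\max_{x\in P}\|x\|_p^p$. Throughout, $\gamma:\mathbb N\to\mathbb N$ is polynomially bounded and computable in time polynomial in $n$, and logarithms are binary. We consider the following two problems.

$\gamma$-NormMax. Given $P\subset\mathbb R^n$, compute $\mathrm{val}_{\gamma(n)}(P)$.

0-1-PolyProg. Given $P\subset[0,1]^n$ and a sum of multilinear monomials whose maximum over $P$ is promised to be attained at a 0-1-point, compute that maximum.

A $\lambda$-approximation is a number $v$ such that the optimum lies between $v$ and $\lambda(n)v$.

Brieden and Gritzmann [BG03] gave a ratio-preserving reduction from the maximum stable set problem to $\gamma$-NormMax for $\gamma(n)\ge1+\log(n/k)$, with $k$ fixed. By [Hås99] this excludes the ratio $n^{1-\epsilon}$ unless $\mathbb{NP}=\mathbb{ZPP}$. By [EH00] it excludes $n^{1-O(1/\sqrt{\log\log n})}$ unless $\mathbb{NP}\subset\mathbb{ZPTIME}(2^{O(\log n(\log\log n)^{3/2})})$. They deduced the same bounds for 0-1-PolyProg in logarithmic degree, improving on [BR95].

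Later results on stable sets carry over to the same range of $\gamma$. The hypothesis $\mathbb P\ne\mathbb{NP}$ suffices for $n^{1-\epsilon}$ [Zuc07], and $n/2^{(\log n)^{3/4+\epsilon}}$ is excluded unless $\mathbb{NP}$ has randomized quasi-polynomial algorithms [KP06]. For constant exponents the published bounds that we know of are much weaker; see [BR95], [Bri02], and the factor $2^{(\log n)^{1-\epsilon}}$ recently obtained for Euclidean radii of sections of cross-polytopes under a quasi-polynomial hypothesis [Bha26].

Our main result is a reduction that works for constant exponents.

**Theorem 1.1.** *There are an absolute constant $c\in\mathbb N$ and a randomized algorithm that, given a 3-CNF formula $\Phi$ of size $N\ge c$ and an integer $1\le d\le\log N$, constructs in time $N^{O(d)}$ an $\mathcal H$-presented polytope $P\subset[0,1]^n$ with $n=N^{d+c}$ and the following properties.*

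(i) *If $\Phi$ is satisfiable, some point of $P$ has $N^d$ coordinates equal to $1$.*

(ii) *Otherwise, with probability at least $2/3$, we have $\|x\|_p^p\le N^c$ for all $x\in P$ and all $p\ge cd$.*

Different choices of $d$ give the following bounds.

**Corollary 1.2.** *There is an absolute constant $C$ such that $\gamma$-NormMax, even for polytopes in $[0,1]^n$, has no polynomial-time $\lambda$-approximation in the following cases. The bounds on $\gamma$ are needed only for large $n$.*

(a) *$\gamma(n)\ge p$ for a fixed integer $p>C$ and $\lambda=n^{1-C/p}$, unless $\mathbb{NP}=\mathbb{ZPP}$. In particular, this covers $\lambda=n^{1-\epsilon}$ for every $\epsilon>0$ whenever $\gamma(n)\to\infty$.*

(b) *$\gamma(n)\ge(\log\log n)^{3/2}$ and $\lambda=n^{1-C/(\log\log n)^{3/2}}$, unless $\mathbb{NP}\subset\mathbb{ZPTIME}(2^{O(\log n(\log\log n)^{3/2})})$.*

(c) *$\gamma(n)\ge\sqrt{\log n}$ and $\lambda=n/2^{C\sqrt{\log n}}$, unless $\mathbb{NP}\subset\mathbb{ZPTIME}(n^{O(\log n)})$.*

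Parts (a) and (b) use the two hypotheses of [BG03]. Both extend the range of exponents, and (b) also improves the ratio. For polytopes in the unit cube the ratio $n^{1-1/p}$ is attainable [BG03, Lemmas 4.1 and 4.2]. So at the smallest admissible $\gamma$, each part is optimal for these polytopes up to the value of $C$.

**Corollary 1.3.** *Unless $\mathbb{NP}=\mathbb{ZPP}$, for no fixed integer $p>C$ is there a polynomial-time $n^{1-C/p}$-approximation for* 0-1-PolyProg*, even if the objective is convex on the feasible region and consists of at most $n$ monomials of degree $p$.*

In the range of exponents treated in [BG03], a different reduction identifies the best ratio up to constant factors.

**Theorem 1.4.** *Let $\delta>0$ and $\gamma(n)\ge\delta\log n$ for large $n$.*

(a) *For every constant $K$, $\gamma$-NormMax has a polynomial-time approximation whose ratio is at most $n/(K\log n)$ for large $n$.*

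(b) *Suppose it has a polynomial-time $o(n/\log n)$-approximation for polytopes in $[0,1]^n$. Then there is a constant $a$ such that, for every fixed $k$, a bounded-error randomized algorithm decides in time $O(N^a)$ whether a graph on $N$ vertices has a stable set of size $k$.*

The conclusion of (b) is the randomized, non-uniform version of $\mathrm{FPT}=\mathrm W[1]$.

Our reductions are randomized, so they do not replace the consequence of [Zuc07] under $\mathbb P\ne\mathbb{NP}$. Corollary 1.2 says nothing about exponents $p\le C$, and we make no claim about the geometric rank studied in [BG03].

Theorem 1.1 rests on a relaxation in which, for unsatisfiable $\Phi$, almost all local distributions have polynomially small entries. A constant-query PCP with polynomial alphabet and polynomially small error would provide one, but its existence is the open sliding scale conjecture; see [DHK15]. Section 2 constructs a substitute with polylogarithmically many queries, which stays sound when each proof symbol is replaced by a polynomially long list. Section 3 turns it into a polytope, and Section 4 amplifies the gap. Theorem 1.4 is proved independently in Section 5.

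## 2 Proof systems that are sound against lists

In Sections 2–4, $N$ is large and $\ell=\lceil\log N\rceil$. *Polylogarithmic* means $\ell^{O(1)}$, and *negligible* means $N^{-\omega(1)}$.

A *system* for $\Phi$ consists of $N^{O(1)}$ *cells* $u$ with finite alphabets $\Sigma_u$, and a distribution of *tests* that can be sampled in polynomial time. A cell is *short* if its alphabet is a set of bit strings of polylogarithmic length, recognized by a circuit of polylogarithmic size. The other cells are *long*; their alphabets will consist of polynomials.

A test consists of *slots*, each labelled by a cell, and a nonempty family of *constraints*. Its *size* is the number of constraints. A constraint is a circuit of polylogarithmic size applied to *reads*. A read is the content of a short slot, or the value of the content of a long slot at a point specified by the test. Slots that are never read are discarded.

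The system is *complete* if, for satisfiable $\Phi$, one assignment to the cells satisfies all constraints of all tests. Given nonempty lists $\mathcal L_u\subset\Sigma_u$, a *selection* fills each slot with a member of the list of its cell. Slots with the same label may be filled differently. A test is *$\eta$-robust* for the lists if every selection violates at least an $\eta$-fraction of its constraints. The system is *$(L,\eta,\epsilon)$-sound* if, for all lists of size at most $L$, a random test is $\eta$-robust with probability at least $1-\epsilon$.

Soundness against lists of constant size was studied in [BK22] and [GRS23]. We need lists of polynomial size.

**Proposition 2.1.** *For every constant $a\ge1$, a randomized polynomial-time algorithm constructs a complete system with short cells whose distribution is uniform on $N^{O(1)}$ tests of polylogarithmic size. If $\Phi$ is unsatisfiable, then with probability $1-o(1)$ the system is $(N^a,\eta,N^{-a})$-sound for some $\eta>0$.*

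We use the following observation repeatedly. If all cells are short, there are only $2^{N^{O(1)}}$ families of lists of polynomial size. Replace the distribution of tests by polynomially many independent samples. By Hoeffding's inequality, with probability $1-o(1)$ this increases $\epsilon$ by at most any prescribed inverse polynomial. We call this step *sampling*.

The next lemma is a form of the Johnson bound.

**Lemma 2.2.** *Let $T$ be a random variable. For each value of $T$, let $f\mapsto f_T$ map a finite set into a metric space, and let $\mathcal L_T$ be a set of at most $L$ points of that space. Suppose that $\Pr[\mathrm{dist}(f_T,f'_T)\le2\rho]\le1/(8L)$ whenever $f\ne f'$. Then fewer than $4L$ elements $f$ satisfy $\Pr[\mathrm{dist}(f_T,\mathcal L_T)\le\rho]\ge1/2$.*

*Proof.* Take $4L$ such elements. The number of them within distance $\rho$ of $\mathcal L_T$ has mean at least $2L$. It is also at most $L$ plus the number of pairs at distance at most $2\rho$. So its mean is at most $L+\binom{4L}2/(8L)<2L$, a contradiction. □

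Let $\mathcal P_j$ be the space of polynomials on $\mathbb F^j$ of degree less than $\ell$ in each variable, where $j\ell/|\mathbb F|\le1/100$. Two distinct such polynomials agree on at most 1% of the points. For $j\ge3$, write $\mathbb F^j=X_1\times X_2\times X_3$ by splitting the variables as evenly as possible. A *plane of type $i$* is obtained by fixing the $X_i$-component, and $\Pi_i(z)$ is the plane of type $i$ through $z$. The following lemma and its proof go back to [RS97] and [BS06].

**Lemma 2.3.** *Let $F$ assign to each plane a polynomial of degree less than $\ell$ in each variable. Suppose that the three planes through a random point disagree there with probability at most $1/1200$. Then some $f\in\mathcal P_j$ coincides with $F$ on at least 99% of the planes of type 1 and on at least 99% of those of type 2.*

*Proof.* Two planes of different types *conflict* if their polynomials differ on their intersection. They then differ on at least 99% of it. So for any two types, at most a $1/600$-fraction of the pairs conflict.

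Discard each plane that conflicts with at least a third of the planes of some other type. This removes at most 1% of each type. If two planes conflict, then 99% of the planes of the third type conflict with one of them, so one of the two is discarded.

The remaining planes of types 1 and 2, indexed by $S_1$ and $S_2$, therefore define a function on $S_1\times S_2\times X_3$. In each of the three components it is the restriction of a polynomial of degree less than $\ell$ in each variable. Hence it lies in the tensor product of the three restricted spaces and extends to some $f\in\mathcal P_j$. On each of these planes $f$ agrees with $F$ at 99% of the points, and thus everywhere. □

We now compose recursively, in the spirit of [AS98]. Lemma 2.2 keeps the lists from growing too quickly.

**Lemma 2.4.** *For $L=N^{O(1)}$ there is a complete system with short cells and tests of size $\ell^{O(\log\ell)}$. If $\Phi$ is unsatisfiable, it is $(L,\ell^{-O(1)},\epsilon)$-sound with $\epsilon$ negligible.*

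*Proof.* By the PCP theorem [AS98], [ALM+98], we obtain a 3-CNF formula of polynomial size that is satisfiable if $\Phi$ is. Otherwise every assignment violates a constant fraction of its clauses. Index its variables by points of $\{1,\dots,\ell\}^m$, where $m=O(\ell/\log\ell)$. Let $\mathbb F$ be a prime field with $\ell^3\le|\mathbb F|\le2\ell^3$, so that $|\mathbb F|^m=N^{O(1)}$.

Start with one cell with alphabet $\mathcal P_m$, and interpret nonzero values as true. A test has one slot and $\ell^2$ random clauses. For unsatisfiable $\Phi$ this system is $(LN,\Omega(1),\epsilon)$-sound with $\epsilon$ negligible, by Hoeffding's inequality.

A cell with alphabet $\mathcal P_j$ counts as long if $j\ge3$. We describe a *round* that lowers the dimension of all long cells. For $L'\le LN$, it turns $(4L',\eta,\epsilon)$-soundness into $(L',\eta/7200,\epsilon')$-soundness, where $\epsilon'-\epsilon$ is negligible.

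*Cells.* Take an explicit constant-degree expander on $\mathbb F^j$ [HLW06], and let $T$ be a random walk with $t$ vertices. Each vertex of $T$ is uniform. By the Chernoff bound for expanders [Gil98], a given set of density at most $1/100$ contains $3t/5$ or more of these vertices with probability $2^{-\Omega(t)}$. Choose $t=O(\ell)$ so that this is at most $1/(8LN)$.

Replace each long cell $u$ by one cell for each plane, and one short *trace cell* $(u,T)$ with alphabet $\mathbb F^t$ for each walk. Their honest contents are the restrictions of the honest content of $u$. Short cells are kept.

*Tests.* Draw an old test. For each long slot $s$, independently draw points $a_1,\dots,a_R$ with $R=\ell^2$, points $b_1,\dots,b_{R'}$ with $R'=\ell^4$, and walks $T_1,\dots,T_{R'}$. Replace $s$ by $3R$ *anchor slots* for the planes through the $a_\alpha$, by $R'$ trace slots for the $T_\beta$, and by one *ordinary slot* for each plane.

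For a plane $\Pi$ of type $i$, its $\alpha$-th *crossing point* is $a_\alpha$ with the $X_i$-component replaced by that of $\Pi$. It lies on the anchor plane $\Pi_{i+1}(a_\alpha)$, with types taken modulo 3. The crossing points of $\Pi$ are independent and uniform in $\Pi$.

For each old constraint $e$ and all $\beta\le R'$, $\iota\le t$, $\alpha\le R$ there is one new constraint. It requires $e$ to hold when each read of a long slot $s$ at a point $z$ is taken from the ordinary slot $\Pi_1(z)$. For each such read it also requires the following, where planes mean ordinary slots of $s$.

1. The three planes through $b_\beta$ agree at $b_\beta$.
2. $\Pi_1(z)$ and $\Pi_2(b_\beta)$ agree at the point obtained from $b_\beta$ by giving it the $X_1$-component of $z$.
3. Entry $\iota$ of trace slot $\beta$ is the value of $\Pi_1(y)$ at $y$, where $y$ is vertex $\iota$ of $T_\beta$.
4. Each plane used so far agrees with the corresponding anchor slot at its $\alpha$-th crossing point.

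Completeness is clear.

*Soundness.* Fix lists of size at most $L'$ for the new cells. For a long old cell $u$ let
$$\mathcal J_u=\{f\in\mathcal P_j:\ \mathbb E_T\,\mathrm{dist}(f|_T,\mathcal L_{u,T})\le1/10\},$$
where dist is the relative Hamming distance. Markov's inequality and Lemma 2.2 with $\rho=1/5$ give $|\mathcal J_u|<4L'$. Give $u$ the list $\mathcal J_u\cup\{0\}$, and let short cells keep their lists. We may assume that the old test drawn is $\eta$-robust for these lists.

Two distinct polynomials on a plane agree at $R/3$ or more crossing points with probability at most $2^R100^{-R/3}$. So, up to a negligible probability, this happens for no long slot, no plane and no two members of its list.

Let $\sigma$ be a selection for the anchor slots of $s$. Let $F_\sigma(\Pi)$ be the unique member of the list of $\Pi$ that agrees with $\sigma$ at $2R/3$ or more crossing points, or $0$ if there is none. If $F_\sigma$ satisfies the hypothesis of Lemma 2.3 and the resulting polynomial $f$ lies in $\mathcal J_u$, put $f_\sigma=f$. Otherwise put $f_\sigma=0$. Call a read of $s$ at $z$ *false* if $F_\sigma(\Pi_1(z))(z)\ne f_\sigma(z)$.

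Suppose a read is false, and fill the ordinary slots according to $F_\sigma$. There are three cases.

- If the hypothesis of Lemma 2.3 fails, condition 1 fails with probability at least $1/1200$ over $b_\beta$.
- If it holds but $f\notin\mathcal J_u$, the least fraction of indices $\iota$ violating condition 3, over all members of the trace list, has mean at least $1/10-1/100$ over $T_\beta$.
- If $f\in\mathcal J_u$, then $F_\sigma(\Pi_1(z))$ is not the restriction of $f$, and condition 2 fails with probability at least $98/100$.

Given the anchors, there are only $2^{O(\ell^3)}$ choices of $\sigma$, while $R'=\ell^4$. Apply Hoeffding's inequality and a union bound over all $\sigma$ and all reads. Up to a negligible probability, every false read then violates one of conditions 1–3 for at least a $1/2400$-fraction of the pairs $(\beta,\iota)$, however the trace slots are filled from their lists.

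Now take any selection for the new test. The polynomials $f_\sigma$ and the old short slots form a selection for the old test. Let $e$ be a constraint that it violates. If the ordinary slots are filled according to $F_\sigma$, then either $e$ fails or one of its reads is false. In both cases the requirements preceding condition 4 fail for at least a $1/2400$-fraction of the pairs $(\beta,\iota)$.

Fix such a pair. If the ordinary slots involved actually hold the values $F_\sigma$, the new constraint fails for every $\alpha$. If one does not, condition 4 fails for more than a third of the $\alpha$. Hence the new test is $\eta/7200$-robust.

*Iteration.* A round lowers each dimension $j\ge3$ to at most $4j/5$, so all cells are short after $r=O(\log\ell)$ rounds. A round multiplies the test size by $\ell^{O(1)}$ and the number of reads per constraint by $O(1)$. A polynomial cell is determined by a sequence of at most $r$ types and the values of the fixed variables, so the number of cells stays polynomial. Finally, $4^r\le N$ and $7200^r=\ell^{O(1)}$. □

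These tests are still slightly too large. The next lemma shrinks them, at the price of a polynomial increase in the number of cells.

**Lemma 2.5.** *Let $m=m(N)\to\infty$ with $m=O(\log\ell)$, let $L=N^{O(1)}$, and let $\eta\ge\ell^{-O(1)}$. Suppose a complete system has short cells and is uniform on $N^{O(1)}$ tests with at most $\ell^m$ slots each. Then one can construct a complete system with short cells and tests of size $m^{O(m)}\ell^{O(1)}$. If the old system is $(L,\eta,\epsilon)$-sound, the new one is $(L,3^{-m}\eta/2,\epsilon')$-sound with $\epsilon'-\epsilon$ negligible.*

*Proof.* Take a prime field with $N^{1/m}\le|\mathbb F|\le4N^{1/m}$, and encode the old contents as vectors in $\mathbb F^b$ with $b$ polylogarithmic. For each old test, index its slots by points $v\in\{1,\dots,\ell\}^m$. Interpolate their honest contents by a map $\mathbb F^m\to\mathbb F^b$ of degree less than $\ell$ in each variable. Keep the old cells, and add for each old test one cell for each point and each axis-parallel line of $\mathbb F^m$. The alphabet of a line consists of the $\mathbb F^b$-valued polynomials of degree less than $\ell$.

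Put $R=m^2$. A new test draws an old test, $\lceil R^m\ell^2/\eta\rceil$ of its constraints, and elements $a_{i,r}\in\mathbb F$ for $i\le m$ and $r\le R$. For a slot $v$ and $\alpha\in\{1,\dots,R\}^m$ put
$$z^i=(a_{1,\alpha_1},\dots,a_{i,\alpha_i},v_{i+1},\dots,v_m),\qquad 0\le i\le m.$$
The old slot $v$ has level $0$. For $1\le i\le m$, a slot of level $i$, indexed by $(\alpha_{<i},v_{>i})$, carries the line in direction $i$ through $z^{i-1}$ and $z^i$. A slot of level $m+1$, indexed by $\alpha$, carries the point $z^m$.

There is one new constraint for each drawn $e$ and each $\alpha$. It requires that $e$ hold and that, for every $v$ read by $e$ and every $0\le i\le m$, the slots of levels $i$ and $i+1$ agree at $z^i$. Completeness and the size bound are immediate.

Fix lists, and assume that the old test drawn is $\eta$-robust. Two distinct polynomials on a line in direction $i$ agree at $R/3$ or more of the $a_{i,r}$ with probability at most $2^R(\ell/|\mathbb F|)^{R/3}\le2^{m^2}N^{-m/6}$. So, up to a negligible probability, no two members of the list of any line do so.

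Given a selection $\sigma$ for the point slots, define *ideal contents* by descending level. For point slots they are given by $\sigma$. For a slot of level $i$ with $1\le i\le m$, take the unique list member that agrees at $z^i$ with the ideal content of level $i+1$ for at least $2R/3$ values of $\alpha_i$, or $0$ if there is none. Let $w_\sigma(v)$ be the ideal content of level 1 evaluated at $v$. Define an old selection by taking $w_\sigma(v)$ if it is in the list of $v$, and a fixed list member otherwise.

There are at most $L^{R^m}$ choices of $\sigma$. By Chernoff's bound, up to a negligible probability, each of these old selections violates at least an $\eta/2$-fraction of the drawn constraints.

Take any new selection, with point part $\sigma$, and let $e$ be one of the drawn constraints violated by the corresponding old selection. If the actual contents of the old slots violate $e$, every $\alpha$ fails. Otherwise some slot $v$ read by $e$ has an actual content different from $w_\sigma(v)$. Then the comparison at $z^0$ fails, or the slot of level 1 is not ideal.

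If a slot of level $i\le m$ is not ideal, then for more than a third of the $\alpha_i$ the comparison at $z^i$ fails or the next slot is not ideal. Point slots are ideal. So at least a $3^{-m}$-fraction of the $\alpha$ fail. □

*Proof of Proposition 2.1.* Apply Lemma 2.4 with $L=N^a$ and sample. Lemma 2.5 then applies with $m=\Theta(\log\ell)$ and gives tests with $\ell^{O(\log\log\ell)}$ slots. Sample again and apply it with $m=\Theta(\log\log\ell)$. Now $m^{O(m)}\le\ell$, so the tests have polylogarithmic size. Sample a last time. If each sampling adds at most $N^{-2a}$ to the error, the total error is below $N^{-a}$. □

## 3 A relaxation whose points are diffuse

A *block* of a polytope $Q$ is a set of coordinates that form a probability vector at every point of $Q$. The polytope below consists of consistent local distributions, as in [SA90].

**Proposition 3.1.** *A randomized polynomial-time algorithm constructs from $\Phi$ an $\mathcal H$-presented polytope $Q\subset[0,1]^{n_0}$ and a family of blocks with the following properties. If $\Phi$ is satisfiable, $Q$ contains a 0-1-point. Otherwise, with probability $1-o(1)$, at every point of $Q$ at most an $N^{-5}$-fraction of the blocks have an entry of size $\tau=N^{-7}$ or more.*

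*Proof.* Put $L=2/\tau$ and take the system of Proposition 2.1 with $a=8$.

*Short outputs.* Let $b$ bound the length of the contents. Regard a content $w$ as a univariate polynomial of degree less than $b$ over a prime field $\mathbb F'$ with $N^8\le|\mathbb F'|\le2N^8$. Turn each test into a Boolean circuit of polylogarithmic size. Its input is a content for every slot. It accepts if the contents lie in their alphabets and satisfy all constraints. For every slot, with label $u$ and content $w$, it outputs $w(\xi)$ at $b+\ell^2$ random points $\xi\in\mathbb F'$. Such an output has the label $(u,\xi)$.

Let $\Phi$ be unsatisfiable, and fix lists $\mathcal L_{u,\xi}\subset\mathbb F'$ of size at most $L$. Let $\mathcal J_u$ consist of the contents $w$ with $w(\xi)\in\mathcal L_{u,\xi}$ for at least half of all $\xi$. Lemma 2.2 with $\rho=0$ gives $|\mathcal J_u|<4L\le N^8$. Up to a negligible probability, every $w\notin\mathcal J_u$ misses a list at one of the chosen points. After sampling we thus have $N^{O(1)}$ circuits with the following property, with probability $1-o(1)$.

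(∗) For all lists $\mathcal L_{u,\xi}$ of size at most $L$, at most an $N^{-6}$-fraction of the circuits have an accepting computation with all outputs in their lists.

*The polytope.* A *window* of a circuit is the set of wires of one gate, the acceptance wire, or the $O(\ell)$ wires of one output. Its *admissible* values are the Boolean values that respect the gate, accept, or encode an element of $\mathbb F'$, respectively.

Let $h=\lceil\sqrt\ell\rceil$ and let $q$ be a prime with $\ell\le q\le2\ell$. For a constant $m$, the wires of each circuit can be indexed by points of $\{1,\dots,h\}^m\subset\mathbb F_q^m$. Choose $t=O(\ell/\log\ell)$ with $(mh/q)^t\le N^{-21}$.

For each circuit consider all triples $(A,G,\Lambda)$, where $A$ is a set of at most $t$ points of $\mathbb F_q^m$, $G$ is a window or empty, and $\Lambda$ is an axis-parallel line or empty. Introduce a probability vector $\mu_{A,G,\Lambda}$ on the maps $A\cup G\cup\Lambda\to\mathbb F_q$ that are admissible on $G$ and have degree less than $h$ on $\Lambda$. Require any two vectors of the same circuit to have the same marginal on their common points. For each label $(u,\xi)$ introduce a probability vector $\pi_{u,\xi}$ on $\mathbb F'$, and require it to be the marginal on every output window with this label.

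These conditions define $Q$. Its size is polynomial because $q^{mt}$, $q^h$ and $2^{O(\ell)}$ are. The blocks are the vectors $\mu_A=\mu_{A,\emptyset,\emptyset}$, one for each circuit and each ordered $t$-tuple of points. If $\Phi$ is satisfiable, interpolating the honest computations gives a 0-1-point.

*Diffuseness.* Let $\Phi$ be unsatisfiable, assume (∗), and fix a point of $Q$, a circuit and a window $G$. Let $\Delta_j$ be the probability that, for a random $j$-tuple $A$, two independent samples from $\mu_{A,G,\emptyset}$ agree on $A$ and differ on $G$. We claim that
$$\Delta_{j+1}\le(mh/q)\,\Delta_j\qquad(j<t).$$

Condition on $A$ and on the values of both samples on $A\cup G$, and suppose that they differ at $v\in G$. Let $\phi(z)$ be the conditional probability that they agree at a further point $z$. Then $\phi(v)=0$. On an axis-parallel line $\Lambda$, the function $\phi$ can be computed from $\mu_{A,G,\Lambda}$. Distinct polynomials of degree less than $h$ agree at fewer than $h$ points, so the mean of $\phi$ on $\Lambda$ is at most $\phi(z)+h/q$ for each $z\in\Lambda$. Randomizing the coordinates of $v$ one at a time gives $\mathbb E\phi\le mh/q$, and the claim follows.

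Thus $\Delta_t\le N^{-21}$ for each of the polylogarithmically many windows. By Markov's inequality, for all but an $N^{-6}$-fraction of the $t$-tuples $A$, the probability of agreeing on $A$ and differing on $G$ is below $\tau^2/4$ for every $G$.

Suppose that, for such an $A$, the vector $\mu_A$ has an entry of size at least $\tau$, and condition on the corresponding values on $A$. Two samples now differ on any given window with probability below $1/4$. So each window has a value of conditional probability above $3/4$. These values agree on common wires and hence form an accepting computation. Each of its outputs lies in
$$\mathcal L_{u,\xi}=\{y:\pi_{u,\xi}(y)\ge\tau/2\},$$
a list of size at most $L$ that does not depend on the circuit. By (∗), the fraction of blocks with an entry of size at least $\tau$ is at most $2N^{-6}\le N^{-5}$. □

## 4 Reducing 3-Sat to $\gamma$-NormMax and 0-1-PolyProg

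We amplify the gap by a randomly sparsified product, an idea from [BS92]. Imposing the product structure at all lengths simultaneously is what makes an exponent linear in $d$ sufficient.

*Proof of Theorem 1.1.* Let $Q$ be as in Proposition 3.1. In the unsatisfiable case we assume that its conclusion holds. Let $R$ be the power of two with $2N^{1/d}\le R<4N^{1/d}$, and write $[R]=\{1,\dots,R\}$.

*Hashing.* Take a pairwise independent family, of polynomial size, of maps from the entries of a block to $[R]$. One may use affine maps over a field of characteristic two, truncated to $\log R$ bits. Let $U$ be the set of pairs consisting of a block and a map. For $u\in U$ and $z\in Q$, let $\pi_u(z)\in\mathbb R^R$ be the image of the block's distribution under the map. It is linear in $z$.

Let $\Phi$ be unsatisfiable. If all entries of a block are below $N^{-7}$, then each entry of $\pi_u(z)$ has mean $1/R$ and variance at most $N^{-7}/R$ over the choice of the map. By Chebyshev's inequality, some entry exceeds $2/R$ with probability at most $R^2N^{-7}\le16N^{-5}$. Since $2/R\le N^{-1/d}$, every $z\in Q$ satisfies
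$$\mathbb E_{u\in U}\sum_{y\in[R]}\pi_u(z)_y^{6d}\le17N^{-5}+N^{-(6d-1)/d}\le N^{-4}.\tag{1}$$

*Histories.* Choose a constant $c_0\in\mathbb N$ with $|U|R\le N^{c_0}$ and $n_0\le N^{c_0}$, and put $J=\lceil d/c_0\rceil$. A *history* is a sequence $H=((u_1,y_1),\dots,(u_j,y_j))$ of elements of $U\times[R]$. For each history of length less than $J$ introduce a vector $z^H$ subject to
$$z^H\in w(H)\,Q,\qquad\text{where}\quad w(\emptyset)=1,\quad w(H,(u,y))=\pi_u(z^H)_y.$$
These conditions are linear: multiply the right-hand sides of the inequalities of $Q$, including $0\le z\le1$, by $w(H)$.

For unsatisfiable $\Phi$, induction and (1) give
$$\mathbb E_{u_1,\dots,u_j}\sum_{y_1,\dots,y_j}w(H)^{6d}\le N^{-4j}\qquad(j\le J).$$
Put $\theta_j=N^{-j/(2d)}$, and call $(u_1,\dots,u_j)$ *heavy* if $w(H)\ge\theta_j$ for some $y_1,\dots,y_j$. At most an $N^{-j}$-fraction of $U^j$ is heavy.

*The objective variables.* Draw $N^d$ independent uniform sequences from $U^{2d}$. For each $1\le j\le J$, cut $\lfloor2d/j\rfloor$ disjoint segments of length $j$ from each sequence. They cover at least $d$ positions. So for a fixed set $B\subset U^j$ of density at most $N^{-j}$, a sequence has all these segments in $B$ with probability at most $N^{-d}$.

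Put $s=N^{c_0j}$. The probability that $s$ or more sequences have this property is at most $1/s!$, and there are at most $2^s$ sets $B$. Hence, with probability $1-o(1)$, for every $j$ and every such $B$, fewer than $N^{c_0j}$ sequences have all their segments of length $j$ in $B$.

For the $i$-th sequence and $y\in[R]^{2d}$ introduce a variable $x_{i,y}\ge0$. Require
$$\sum_yx_{i,y}\le1,\qquad x_{i,y}\le w(H),$$
where $H$ ranges over the histories formed by a segment of the $i$-th sequence, of any length $j\le J$, and the corresponding entries of $y$. Let $P_0$ be the resulting polytope in the variables $(x,z)$.

If $\Phi$ is satisfiable, let $z^*$ be a 0-1-point of $Q$ and put $z^H=w(H)z^*$. For each $i$ exactly one $x_{i,y}$ can be set to 1. This gives a 0-1-point of $P_0$ with $\sum x_{i,y}=N^d$.

If $\Phi$ is unsatisfiable, put $\mu_i=\max_yx_{i,y}$. If $\mu_i\ge\theta_j$, all segments of length $j$ of the $i$-th sequence are heavy. So this holds for fewer than $N^{c_0j}$ indices $i$. For $p\ge4c_0d+1$ we have $\theta_j^{p-1}\le N^{-2c_0j}$, and therefore
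$$\|x\|_p^p\le\sum_i\mu_i^{p-1}\le N^{c_0}+\sum_{j=1}^{J-1}N^{c_0(j+1)-2c_0j}+N^{d-2c_0J}\le N^{c_0}+J.$$

There are $N^dR^{2d}\le N^{d+6}$ variables $x$ and at most $2N^{d+c_0}$ variables $z$. Choose $c$ large, scale the $z$-coordinates by $1/n$, and add zero coordinates to reach dimension $n=N^{d+c}$. The scaled coordinates contribute at most 1 to the objective, so the resulting polytope $P$ has both properties. □

*Proof of Corollary 1.2.* Put $C=6c^2$. Suppose that $\gamma(n)\ge cd$ and $\lambda(n)\le n/N^{3c}=N^{d-2c}$. Reject $\Phi$ if $P$ is empty or if the approximate value is at most $N^c$. A satisfiable formula is never rejected, and an unsatisfiable one is rejected with probability at least $2/3$. Repetition and self-reduction, with a final check of the assignment found, give a zero-error algorithm with expected running time $N^{O(d)}$.

The two conditions hold for large $N$ with
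$$d=\lfloor p/c\rfloor,\qquad d=\lfloor(\log\log N)^{3/2}/c\rfloor,\qquad d=\lfloor c^{-2}\log N\rfloor$$
in (a), (b) and (c), respectively. In (a) use $d+c\ge p/c$. In (b) use $\log\log N\le\log\log n=(1+o(1))\log\log N$. In (c) use $\sqrt{\log n}\ge c^{-1}\log N\ge cd$. □

*Proof of Corollary 1.3.* Take $d=\lfloor p/c\rfloor$ and the unscaled polytope $P_0$. Add $N^c$ coordinates $s_i$, and form the convex hull of $P_0\times\{0\}$ and the apex $(0,(1,\dots,1))$. An $\mathcal H$-presentation is obtained by requiring all $s_i$ to be equal to some $s\in[0,1]$ and multiplying the right-hand sides of $P_0$ by $1-s$.

The objective $\sum x_{i,y}^p+\sum s_i^p$ is convex. If $\Phi$ is satisfiable, its maximum is $N^d$ and is attained at a 0-1-point, since $\sum x_{i,y}\le N^d$ on $P_0$. Otherwise, with probability at least $2/3$, its maximum is $N^c$ and is attained at the apex.

As in [BG03], replace each objective variable by $p$ copies constrained to be equal, and its $p$-th power by their product. The dimension is at most $2pN^{d+c}$, so the assumed ratio is at most $2pN^{d-2c}$. Run the approximation algorithm with a polynomial time limit and conclude as before. □

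## 5 The best ratio for logarithmic exponents

The algorithm enumerates within groups of logarithmically many coordinates, a device familiar from the oracle model [BGK+01].

*Proof of Part (a) of Theorem 1.4.* Let $p=\gamma(n)$ and $b=\lceil8K\log n\rceil$. Split the coordinates into $\lceil n/b\rceil$ groups of size at most $b$. For integers $0\le\kappa\le2b$ compute nonnegative rationals $\rho(\kappa)$ with $\kappa/2\le\rho(\kappa)^p\le\kappa$.

For each group, enumerate all signs $\sigma_i$ and all nonnegative integers $\kappa_i$ with $b\le\sum\kappa_i\le2b$. There are $2^{O(b)}$ choices. For each, maximize $t\ge0$ subject to $x\in P$ and $\sigma_ix_i\ge t\rho(\kappa_i)$ on the group. Return the largest value of $\|x\|_p^p$ found.

Let $x^*$ be optimal, and let $V>0$ be the largest contribution of a group to $\|x^*\|_p^p$. For that group, the signs of $x^*$ and $\kappa_i=\lfloor2b|x_i^*|^p/V\rfloor$ are among the choices, and $t=(V/2b)^{1/p}$ is feasible. So the returned value is at least $V/4$. The ratio is at most $4\lceil n/b\rceil$, which is at most $n/(K\log n)$ for large $n$. □

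The lower bound uses a random lossless expander (cf. [CRVW02]) to compress each vertex of a candidate stable set by a factor $k$.

*Proof of Part (b) of Theorem 1.4.* Fix $k\ge2$. Constants may depend on $k$ and $\delta$. By adding vertices adjacent to all others, assume that the vertex set $\Omega$ has size $2^{kr}=O(N)$. Put
$$\theta=2^{-2/\delta},\quad Z=\lceil4k^3/\theta\rceil,\quad R=\lceil2^{4/\theta}\rceil,\quad M=|\Omega|^4,\quad s=k^2r,\quad L=r^2,$$
and $W=(\{0,1\}^r)^k$. Choose uniformly random maps $g_1,\dots,g_Z:\Omega\to\{0,1\}^r$ and $h_1,\dots,h_M:W\to[R]$. With probability $1-o(1)$ they have the following properties.

(A) Every $S\subset\Omega$ with $|S|\le2^{r/4}$ satisfies $\sum_z(|S|-|g_z(S)|)\le2k|S|$.

(B) For every set $I$ of $s$ indices and all targets $y_j\in[R]$, fewer than $L$ points $\omega\in W$ satisfy $h_j(\omega)=y_j$ for at least $\theta s/2$ of the $j\in I$.

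For (A), reveal the values on a set of size $i$ one at a time. Each repeats an earlier value of the same map with probability at most $2^{-3r/4}$. So the failure probability is at most $\sum_{i\ge1}2^{kri}2^{Zi}2^{-3kri/2}=o(1)$. For (B), the points $\omega$ qualify independently, each with probability at most $2^sR^{-\theta s/2}\le2^{-s}$. So the failure probability is at most $(MR)^s(|W|2^{-s})^L=o(1)$.

*The polytope.* Introduce probability vectors $\pi_1,\dots,\pi_k$ on $\Omega$ and $\mu_1,\dots,\mu_Z$ on $W$. For each $z\le Z$ and $v<v'\le k$, introduce a probability vector on the triples $(\omega,w,w')$ in which $w,w'$ are distinct nonadjacent vertices, $\omega_v=g_z(w)$ and $\omega_{v'}=g_z(w')$. Require its marginals to be $\mu_z$, $\pi_v$ and $\pi_{v'}$. For $j\le M$ and $y\in[R]^Z$ introduce $x_{j,y}\ge0$ with
$$\sum_yx_{j,y}\le1,\qquad x_{j,y}\le\mu_z\{\omega:h_j(\omega)=y_z\}\quad\text{for all }z.$$
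The dimension $n$ satisfies $M\le n=O(M)$. Scale all coordinates other than $x$ by $1/n$. A stable set of size $k$ gives a feasible point with $M$ coordinates equal to 1.

*Soundness.* Suppose that there is no such stable set, and fix a feasible point. Let $T_z\subset W$ consist of $L$ points of largest $\mu_z$-mass, and let $T_{z,v}$ be its projection to component $v$. We claim that
$$\sum_z\mu_z(T_z)\le2k^3.\tag{2}$$

Let $S_v$ be the set of vertices $w$ with $g_z(w)\in T_{z,v}$ for more than $2k$ values of $z$. Then $|S_v|\le ZL$. Otherwise a subset $S$ of size $ZL+1\le2^{r/4}$ would make the sum in (A) at least $(2k+1)|S|-ZL>2k|S|$.

Order $S_v$ by decreasing $\pi_v$-mass. Let $\psi_{z,v}(y)$ be the first $w\in S_v$ with $g_z(w)=y$, or an arbitrary vertex if there is none. Call $(w,z)$ *lost at $v$* if $g_z(w)\in T_{z,v}$ and $\psi_{z,v}(g_z(w))\ne w$. A vertex outside $S_v$ occurs in at most $2k$ lost pairs. By (A), the first $i$ vertices of $S_v$ occur in at most $2ki$ lost pairs. Summation by parts now gives
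$$\sum_z\pi_v\{w:(w,z)\text{ is lost at }v\}\le2k.$$

For $\omega\in T_z$, the vertices $\psi_{z,v}(\omega_v)$, $v\le k$, do not form a stable set of size $k$. So two of them, at positions $v<v'$, are equal or adjacent. In every triple $(\omega,w,w')$ of the distribution for $(z,v,v')$, either $(w,z)$ is lost at $v$ or $(w',z)$ is lost at $v'$. Summing over $z$ and all pairs of positions bounds the left side of (2) by $\binom k2\cdot4k\le2k^3$, as claimed.

By (2), some $z$ has $\mu_z(T)\le\theta/2$ for every set $T$ of at most $L$ points. Suppose that $s$ indices $j$ had targets $y_j$ with $\mu_z\{h_j=y_j\}>\theta$. By (B), the average of these probabilities would be at most $\theta/2+\theta/2$, a contradiction. Hence $\max_yx_{j,y}\le\theta$ for all but at most $s$ indices $j$.

For large $N$, the exponent $p=\gamma(n)$ is at least $\max\{2,\delta\log M\}$, so $\theta^{p-1}\le\theta^{p/2}\le1/M$. The objective is therefore at most $s+M\theta^{p-1}+1\le s+2$.

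The gap is $M/(s+2)=\Omega(n/\log n)$. So for large $N$ an $o(n/\log n)$-approximation, preceded by a feasibility test, distinguishes the two cases. The polytope is constructed in time $O(N^{a_0})$ with $a_0$ absolute. Thus the exponent of the total running time does not depend on $k$. □

## References

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM **45** (1998), 501–555.

[AS98] S. Arora and S. Safra, *Probabilistic checking of proofs: a new characterization of NP*, J. ACM **45** (1998), 70–122.

[BK22] L. Barto and M. Kozik, *Combinatorial gap theorem and reductions between promise CSPs*, Proc. SODA, 2022.

[BR95] M. Bellare and P. Rogaway, *The complexity of approximating a nonlinear program*, Math. Prog. **69** (1995), 429–441.

[BS06] E. Ben-Sasson and M. Sudan, *Robust locally testable codes and products of codes*, Random Structures Algorithms **28** (2006), 387–402.

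[BS92] P. Berman and G. Schnitger, *On the complexity of approximating the independent set problem*, Inform. and Comput. **96** (1992), 77–94.

[Bha26] V. Bhattiprolu, *Inapproximability of $\ell_1\to\ell_2$ subspace distortion*, arXiv:2611.22531, 2026.

[Bri02] A. Brieden, *On geometric optimization problems likely not contained in APX*, Discrete Comput. Geom. **28** (2002), 201–209.

[BG03] A. Brieden and P. Gritzmann, *On the inapproximability of polynomial-programming, the geometry of stable sets, and the power of relaxation*, in: Discrete and Computational Geometry (B. Aronov et al., eds.), Springer, 2003.

[BGK+01] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, *Deterministic and randomized polynomial-time approximation of radii*, Mathematika **48** (2001), 63–105.

[CRVW02] M. Capalbo, O. Reingold, S. Vadhan, and A. Wigderson, *Randomness conductors and constant-degree lossless expanders*, Proc. STOC, 2002.

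[DHK15] I. Dinur, P. Harsha, and G. Kindler, *Polynomially low error PCPs with polyloglog n queries via modular composition*, Proc. STOC, 2015.

[EH00] L. Engebretsen and J. Holmerin, *Clique is hard to approximate within $n^{1-o(1)}$*, Proc. ICALP, 2000, pp. 2–12.

[Gil98] D. Gillman, *A Chernoff bound for random walks on expander graphs*, SIAM J. Comput. **27** (1998), 1203–1220.

[GRS23] V. Guruswami, X. Ren, and S. Sandeep, *Baby PIH: parameterized inapproximability of Min CSP*, arXiv:2310.16344, 2023.

[Hås99] J. Håstad, *Clique is hard to approximate within $n^{1-\epsilon}$*, Acta Math. **182** (1999), 105–142.

[HLW06] S. Hoory, N. Linial, and A. Wigderson, *Expander graphs and their applications*, Bull. Amer. Math. Soc. **43** (2006), 439–561.

[KP06] S. Khot and A. K. Ponnuswami, *Better inapproximability results for MaxClique, chromatic number and Min-3Lin-Deletion*, Proc. ICALP, 2006.

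[RS97] R. Raz and S. Safra, *A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP*, Proc. STOC, 1997.

[SA90] H. D. Sherali and W. P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math. **3** (1990), 411–430.

[Zuc07] D. Zuckerman, *Linear degree extractors and the inapproximability of Max Clique and Chromatic Number*, Theory Comput. **3** (2007), 103–128.
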